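# The Minimax Estimation-Error Matrix in Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-only Markowitz model with a variance cap when the only information about the estimation errors on the expected returns is a bound on their second-moment matrix. The errors are otherwise arbitrary and may be correlated with the true expected returns. We show that an ellipsoidal robust portfolio minimizes the worst-case expected loss exactly, among all portfolio rules, and that every optimal ellipsoid belongs to an explicit one-parameter family. This portfolio closes between $1-1/\sqrt2\approx29.3\%$ and $50\%$ of the worst-case gap between the Markowitz portfolio and the true optimum. Both limits are sharp. When the variance cap is slack, every optimal estimation-error matrix has a constant diagonal, and none is diagonal. In that case, as the number of assets grows, a diagonal matrix and radius fixed in advance close at most $1-\sqrt{5/8}\approx20.9\%$ of the gap. This limit is also sharp, and in some markets they close nothing asymptotically.

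*Key words:* robust optimization, portfolio optimization, minimax regret, estimation error

## 1. Introduction

An investor divides capital among $n\ge2$ assets with known covariance matrix $\Sigma$. The feasible portfolios are

$$\mathcal X=\{x\in\mathbb R^n_+:\ \mathbf 1^\top x=1,\ x^\top\Sigma x\le v\}.$$

The vector $\mu$ of expected returns is unknown, and the investor has an estimate $\hat\mu$. The Markowitz (1952) portfolio maximizes $\hat\mu^\top x$ over $\mathcal X$. The robust portfolio maximizes the worst return over an ellipsoid centered at $\hat\mu$. By Ben-Tal and Nemirovski (1999), it solves

$$\max_{x\in\mathcal X}\ \hat\mu^\top x-\kappa\sqrt{x^\top\Xi x},\tag{1}$$

where $\Xi\succ0$ is the *estimation-error matrix* and $\kappa>0$ is the radius.

Cornuéjols, Elçi and Patil (2024) judge a choice of $(\Xi,\kappa)$ by the percentage it closes of the gap between the Markowitz portfolio and the true optimum. They ask whether anything is lost by taking $\Xi$ diagonal. They prove that a diagonal matrix can close almost the whole gap, but they build it from the true optimal portfolio. Their implementable diagonal matrices close 6–8% on average in simulations.

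This suggests a question. Suppose the investor knows how large the errors are, but nothing about $\mu$. *Which matrix closes the largest share of the gap, how large is that share, and can the matrix be diagonal?*

### 1.1. Literature Review

Proposals for $\Xi$ include the covariance matrix of the errors (Stubbs and Vance 2005), a multiple of $\Sigma$ (Garlappi et al. 2007, Scherer 2007), and the diagonal of $\Sigma$ (Yin et al. 2021). Ceria and Stubbs (2006) also measure estimation risk relative to a reference portfolio. We know of no earlier result that identifies a matrix as exactly minimax for expected loss among all rules.

Some comparisons with all rules are known for normal errors. Basu et al. (2021) show that the plug-in rule for a linear objective is admissible, so no rule improves on Markowitz at every $\mu$. Yang and Yuan (2026, Proposition 2.1) place the minimax loss and the worst-case plug-in loss between $1-1/\sqrt2$ and $2$ times a Gaussian width. Without normality, Ho-Nguyen and Kılınç-Karzan (2022) bound the plug-in loss through the mean squared prediction error. Bitar (2024) shows that minimizing regret over a type-1 Wasserstein ball pulls the decision toward a center of the feasible set. A related center appears below.

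We use three known tools. Lemma 1 is the extremal covariance bound of Olkin and Pukelsheim (1982). Lemma 2 is a form of the duality that Nikolov and Tang (2024) prove for enclosing ellipsoids in differential privacy. For the simplex, the same optimization problem appears in the cross-moment choice model (Ahipaşaoğlu et al. 2019). The upper bound in Theorem 1 adapts the three-point inequality of optimistic mirror descent (Rakhlin and Sridharan 2013). We prove the versions that we need.

### 1.2. Background on the Worst-Case Gap

We assume that $v$ exceeds the least variance of a long-only portfolio, so $\mathcal X$ has dimension $n-1$. The risk constraint is *slack* if $v\ge\max_i\Sigma_{ii}$. Then $\mathcal X$ is the simplex, with vertices $e_1,\dots,e_n$.

Fix a matrix $\Omega\succ0$. An *error model* is a joint distribution of $(\mu,\hat\mu)$ whose error $z=\mu-\hat\mu$ satisfies

$$\mathbb E\,zz^\top\preceq\Omega .$$

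A sample mean of $N$ independent returns qualifies, with $\Omega=\Sigma/N$. So does a time average over periods in which $\mu$ drifts and $\hat\mu$ lags behind it. In that case $\Omega$ bounds the average squared error matrix.

A *rule* is a measurable map $\delta:\mathbb R^n\to\mathcal X$. Its *worst-case gap* is

$$G(\delta)=\sup\ \mathbb E\Big[\max_{y\in\mathcal X}\mu^\top y-\mu^\top\delta(\hat\mu)\Big],$$

where the supremum is over all error models. We write $G^M$ for the Markowitz rule, with any tie-breaking, and $G(\Xi,\kappa)$ for rule (1). We write $G^D$ for the infimum of $G(\Xi,\kappa)$ over diagonal $\Xi\succ0$ and $\kappa>0$. Here $\Xi$ and $\kappa$ are fixed before $\hat\mu$ is observed. A rule *closes the fraction* $1-G(\delta)/G^M$ of the gap. It is *minimax* if no rule has a smaller worst-case gap.

### 1.3. Contributions

Section 2 computes the minimax gap for every $\Sigma$, $v$ and $\Omega$ as above. We construct ellipsoids that attain it and show that all minimax ellipsoids lie in one family. Thus no portfolio rule has a better guarantee in this model than a suitable instance of (1). Section 3 shows that the fraction closed always lies between $1-1/\sqrt2$ and $1/2$.

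Section 4 treats diagonal matrices under a slack risk constraint. They are never minimax. As $n\to\infty$, their gap is at least $\sqrt{3/2}$ times the minimax gap and at least $\sqrt{5/8}$ times the Markowitz gap. Both constants are sharp.

Section 5 shows that the same ellipsoids have a better guarantee when the estimates are unbiased. Section 6 concludes.

## 2. The Minimax Estimation-Error Matrix

Let $L=\{d\in\mathbb R^n:\mathbf 1^\top d=0\}$. For $M\succeq0$, define

$$S_M=(\Omega^{1/2}M\Omega^{1/2})^{1/2},\qquad f(M)=\operatorname{tr}S_M,\qquad Q_M=\Omega^{1/2}S_M^{+}\Omega^{1/2},$$

where $S_M^+$ is the pseudoinverse. The function $f$ is continuous, concave and monotone in the semidefinite order, and $f(tM)=\sqrt t\,f(M)$. The matrix $Q_M$ is positive definite on the range of $M$, and

$$\operatorname{tr}(Q_MM)=f(M),\qquad Q_MMQ_M=\Omega^{1/2}S_M^+S_M\Omega^{1/2}\preceq\Omega.\tag{2}$$

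**LEMMA 1.** *Let $d$ be a bounded random vector with $\mathbb E\,dd^\top=M$, and let $z$ range over random vectors with $\mathbb E\,zz^\top\preceq\Omega$.*

*(a) Every bounded random vector $d'$ in the range of $M$ satisfies $\mathbb E\,z^\top d'\le\frac12\mathbb E\,d'^\top Q_Md'+\frac12f(M)$.*

*(b) $\max_z\mathbb E\,z^\top d=f(M)$, and $z=Q_Md$ attains the maximum.*

*Proof.* The vector $\Omega^{1/2}d'$ lies in the range of $S_M$. The inequality of arithmetic and geometric means, applied in an eigenbasis of $S_M$, gives

$$z^\top d'\le\tfrac12d'^\top Q_Md'+\tfrac12z^\top\Omega^{-1/2}S_M\Omega^{-1/2}z .$$

Taking expectations proves (a). Part (b) follows from (a) with $d'=d$ and from (2). □

The central quantity of the paper is

$$V=\max\{f(\operatorname{Cov}(y)):\ y\text{ a random point of }\mathcal X\}.\tag{3}$$

The pairs $(\mathbb Ey,\mathbb Eyy^\top)$ form the convex hull of a compact set. Hence the maximum is attained by a distribution $\nu$ with finitely many atoms. Let $c$ be its mean and $C$ its covariance matrix, and put $Q=Q_C$. For $d,d'\in L$, write

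$$\langle d,d'\rangle=d^\top Qd'/V,\qquad\|d\|^2=\langle d,d\rangle .$$

The Euclidean norm is denoted by $|\cdot|$.

**LEMMA 2.** *(a) The range of $C$ is $L$, and $c$ is in the relative interior of $\mathcal X$.*

*(b) $\|y-c\|\le1$ for all $y\in\mathcal X$, with equality at every atom of $\nu$.*

*(c) Every bounded random vector $d\in L$ satisfies $f(\mathbb E\,dd^\top)\le V(\mathbb E\|d\|^2)^{1/2}$.*

*Proof.* Fix $y\in\mathcal X$ and let $d=y-c$. The mixture of $\nu$ and $y$ with weights $1-t$ and $t$ has covariance $(1-t)(C+t\,dd^\top)$. Therefore

$$\sqrt{1-t}\;f(C+t\,dd^\top)\le V\qquad(0\le t\le1).\tag{4}$$

Suppose $d$ is outside the range of $C$. Adding $t\,dd^\top$ decreases no eigenvalue of $\Omega^{1/2}C\Omega^{1/2}$. It also creates a new positive eigenvalue that is at least a constant times $t$, because $C+t\,dd^\top\succeq t(C+dd^\top)$. So $f$ increases by at least a constant times $\sqrt t$, which contradicts (4) for small $t$.

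Hence the range of $C$ contains $\mathcal X-c$ and equals $L$. The atoms of $\nu$ therefore affinely span the hyperplane $\mathbf 1^\top x=1$. Since $c$ gives them all positive weight, (a) follows.

As $d$ is in the range of $C$, we may differentiate (4) at $t=0$. This gives $-\frac12V+\frac12d^\top Qd\le0$, that is, $\|y-c\|\le1$. By (2), $\mathbb E_\nu\|y-c\|^2=1$, which proves (b).

Finally, Lemma 1(a) with $M=C$ gives $\lambda\,\mathbb E\,z^\top d\le\frac V2(\lambda^2\mathbb E\|d\|^2+1)$ for all $\lambda>0$. Optimizing over $\lambda$ and applying Lemma 1(b) proves (c). □

The next lemma eliminates the error model. Let $p(x)=\kappa\sqrt{x^\top\Xi x}$ denote the penalty in (1).

**LEMMA 3.** *With $(x,y)$ ranging over random pairs of points of $\mathcal X$,*

$$G(\Xi,\kappa)=\sup_{(x,y)}\Big\{\mathbb E\,\nabla p(x)^\top(y-x)+f\big(\mathbb E(y-x)(y-x)^\top\big)\Big\},\tag{5}$$

$$G^M=\max_{(x,y)}f\big(\mathbb E(y-x)(y-x)^\top\big).\tag{6}$$

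*Proof.* The penalty is strictly convex on the hyperplane $\mathbf 1^\top x=1$. So (1) has a unique solution $x$, characterized by $(\hat\mu-\nabla p(x))^\top(y-x)\le0$ for all $y\in\mathcal X$. If $y$ is optimal for $\mu$, the loss satisfies

$$\mu^\top(y-x)\le\nabla p(x)^\top(y-x)+z^\top(y-x).\tag{7}$$

The same holds for the Markowitz rule with $p=0$. Lemma 1(b) now gives "$\le$" in (5) and (6).

Conversely, given $(x,y)$, let $z$ attain the maximum in Lemma 1(b) for $d=y-x$. For (5), set $\hat\mu=\nabla p(x)$ and $\mu=\hat\mu+z$. The robust portfolio is then $x$, and its loss is at least $\mu^\top(y-x)$.

For (6), set $\hat\mu=-\epsilon z$ and $\mu=(1-\epsilon)z$ with $0<\epsilon<1$. The Markowitz portfolio minimizes $z^\top x'$ over $x'\in\mathcal X$, so its loss is at least $(1-\epsilon)z^\top(y-x)$. Let $\epsilon\to0$. The maximum in (6) is attained by compactness. □

For $\beta>0$, define

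$$\Xi_\beta=\mathbf 1\mathbf 1^\top+\frac\beta V\,(I-c\mathbf 1^\top)^\top Q\,(I-c\mathbf 1^\top),\qquad\kappa_\beta=\frac V\beta .\tag{8}$$

The matrix $\Xi_\beta$ is positive definite because $Q$ is positive definite on $L$. When $\mathbf 1^\top x=1$, we have $x^\top\Xi_\beta x=1+\beta\|x-c\|^2$. The associated penalty therefore satisfies

$$\nabla p(x)^\top d=\gamma V\langle x-c,d\rangle\quad(d\in L),\qquad\text{where }\gamma=(1+\beta\|x-c\|^2)^{-1/2}.\tag{9}$$

By (2), $QCQ$ and $\Omega$ agree as quadratic forms on $L$. Thus $\Xi_\beta$ is built from a weighted *square root* of the error matrix.

**THEOREM 1.** *(a) Every rule has $G(\delta)\ge V$.*

*(b) $G(\Xi_\beta,\kappa_\beta)=V$ for every $\beta\in(0,7/9]$.*

*(c) If $G(\Xi,\kappa)=V$, then $\kappa^2\Xi=\kappa_\beta^2\Xi_\beta$ for some $\beta\in(0,3]$. If $\mathcal X$ is centrally symmetric, then $\beta\le7/9$.*

*Proof.* (a) Draw $y\sim\nu$, and set $\hat\mu=0$ and $\mu=Q(y-c)$. By (2), this is an error model. Since $\mathbb E\mu=0$, every rule has expected return zero. The optimum has expected return at least $\mathbb E\,\mu^\top y=\mathbb E\,\mu^\top(y-c)=V$.

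(b) For $x,y\in\mathcal X$, put $u=x-c$, $w=y-c$ and $r=\|u\|$. By (9), Lemma 2(c) and the inequality $\sqrt s\le(1+s)/2$, the expression in (5) is at most

$$V\,\mathbb E\Big[\tfrac12+\gamma\langle u,w-u\rangle+\tfrac12\|w-u\|^2\Big].$$

Since $\|w\|\le1$ and $\gamma\le1$, the bracket satisfies

$$\tfrac12+\tfrac12\|w\|^2-(1-\gamma)\langle u,w\rangle-(\gamma-\tfrac12)r^2\ \le\ 1+r\big[(1-\gamma)-(\gamma-\tfrac12)r\big].$$

So it suffices to show that $\gamma\ge(2+r)/(2+2r)$. This is clear for $r=0$. For $r>0$, substituting $\gamma=(1+\beta r^2)^{-1/2}$ turns it into

$$\beta\,r(2+r)^2\le4+3r .$$

For $\beta\le7/9$ and $r\le1$, the left side is at most $7r$, and $7r\le4+3r$.

(c) Let $y\sim\nu$, and let $\psi$ be any map from the atoms of $\nu$ to $L$. By Lemma 2(a), $x_t=c+t\psi(y)$ lies in $\mathcal X$ for small $|t|$. By (5) and Lemma 1(b) with $z=Q(y-c)$,

$$\Phi(t):=\mathbb E\big(\nabla p(x_t)+Q(y-c)\big)^\top(y-x_t)\le V .$$

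Since $\Phi(0)=V$, we have $\Phi'(0)=0$. With $H=\nabla^2p(c)$, this reads

$$\mathbb E\,\psi(y)^\top\big[(H-Q)(y-c)-\nabla p(c)\big]=0 .$$

As $\psi$ is arbitrary, the vector in brackets is orthogonal to $L$ at every atom. Averaging over $\nu$ shows that $\nabla p(c)$ is orthogonal to $L$. The vectors $y-c$ span $L$, so $d^\top Hd=d^\top Qd$ for all $d\in L$.

Now $\nabla p(c)=\kappa^2\Xi c/p(c)$ and $H=(\kappa^2\Xi-\nabla p(c)\nabla p(c)^\top)/p(c)$. Hence

$$p(c+d)^2=p(c)^2+p(c)V\|d\|^2\qquad(d\in L).$$

Put $\beta=V/p(c)$. The quadratic forms $\kappa^2\Xi$ and $\kappa_\beta^2\Xi_\beta$ agree on the hyperplane $\mathbf 1^\top x=1$, and therefore everywhere. Note that $p(c)$ is the minimum of $p$ on that hyperplane. Together with (b), this shows that the family (8) does not depend on the choice of the maximizer $\nu$.

It remains to bound $\beta$. Let $(x,y)$ be any pair with both marginals equal to $\nu$ and with $\mathbb E(y-x)(y-x)^\top=2\theta C$. By Lemma 2(b), $\langle x-c,y-x\rangle=-\frac12\|y-x\|^2$, which has mean $-\theta$. In (5), use $(x,y)$ with probability $t$ and $(c,y)$ otherwise. This gives

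$$V\ge V\Big[\sqrt{1+(2\theta-1)t}-t\,\theta\,(1+\beta)^{-1/2}\Big].$$

Differentiating at $t=0$, we obtain

$$\theta\big(1-(1+\beta)^{-1/2}\big)\le\tfrac12 .\tag{10}$$

Independent $x$ and $y$ have $\theta=1$, so $\beta\le3$. If $\mathcal X$ is centrally symmetric, symmetrizing $\nu$ can only increase its covariance, so we may take $\nu$ symmetric. Then $x=2c-y$ has $\theta=2$, so $\beta\le7/9$. □

At low risk levels, the theorem tells us exactly when the classical choice $\Xi=\Sigma$ is right.

**EXAMPLE 1.** Let $\Omega=\Sigma/N$. Suppose the ellipsoid $\{x:\mathbf 1^\top x=1,\ x^\top\Sigma x\le v\}$ lies in $\mathbb R^n_+$. Let $x^0$ be the minimum-variance portfolio and $v_0$ its variance.

By Cauchy–Schwarz, any covariance matrix $M$ in (3) has $f(M)^2\le(n-1)\operatorname{tr}(\Omega M)\le(n-1)(v-v_0)/N$. Equality holds for the uniform distribution on the points $x^0\pm\sqrt{v-v_0}\,d_k$, where the $d_k$ form a $\Sigma$-orthonormal basis of $L$. Hence

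$$V=\sqrt{(n-1)(v-v_0)/N},\qquad c=x^0,\qquad\|d\|^2=d^\top\Sigma d/(v-v_0).$$

It follows that $\Xi_\beta=\Sigma/v_0$ for $\beta=(v-v_0)/v_0$. So $\Xi=\Sigma$ is minimax for some radius if and only if $v\le\frac{16}{9}v_0$. That radius is

$$\kappa=\sqrt{\frac{(n-1)\,v_0}{N(v-v_0)}}.$$

## 3. The Fraction of the Gap That Can Be Closed

**THEOREM 2.** *We have $\sqrt2\,V\le G^M\le2V$. Hence a minimax robust portfolio closes between $1-1/\sqrt2$ and $1/2$ of the gap. It closes exactly $1/2$ when $\mathcal X$ is centrally symmetric.*

*Proof.* In (6), take $x$ and $y$ independent with distribution $\nu$. This gives $G^M\ge f(2C)=\sqrt2\,V$. By Lemma 2(b), $\|y-x\|\le2$ for all $x,y\in\mathcal X$, so Lemma 2(c) gives $G^M\le2V$. In the symmetric case, take $\nu$ symmetric and $x=2c-y$ to get $G^M\ge f(4C)=2V$. □

Example 1 attains the upper limit. The next example approaches the lower limit.

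**EXAMPLE 2.** Let $\Omega=I$ and let the risk constraint be slack. If the range of $M$ is in $L$, then $f(M)\le\sqrt{(n-1)\operatorname{tr}M}$. A random point of the simplex has total variance at most $1-1/n$. The uniform distribution on the vertices attains both bounds, so $V=(n-1)/\sqrt n$. Since $|y-x|^2\le2$ on the simplex, $G^M\le\sqrt{2(n-1)}$. Thus $G^M/V\to\sqrt2$ as $n\to\infty$.

## 4. Diagonal Estimation-Error Matrices

Throughout this section the risk constraint is slack. Some such assumption is needed, because in Example 1 a diagonal $\Sigma$ can be minimax.

By Lemma 2(b), the atoms of $\nu$ maximize a strictly convex function over the simplex, so they are vertices. By Lemma 2(a), all $n$ vertices occur. Thus $\nu$ gives $e_i$ the probability $c_i>0$, and

$$C=\operatorname{Diag}(c)-cc^\top,\qquad\|e_i-c\|=1\quad(i=1,\dots,n).\tag{11}$$

In particular, $c$ can be computed by maximizing the concave function $f(\operatorname{Diag}(c)-cc^\top)$ over the simplex.

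**THEOREM 3.** *Suppose the risk constraint is slack and $(\Xi,\kappa)$ is minimax. Then all diagonal entries of $\Xi$ are equal, and $\Xi$ is not diagonal.*

*Proof.* By Theorem 1(c), we may assume that $\Xi=\Xi_\beta$. By (11), every diagonal entry equals $1+\beta$.

Suppose $\Xi_\beta=(1+\beta)I$. On the hyperplane $\mathbf 1^\top x=1$, the form $x^\top\Xi_\beta x$ attains its minimum value $1$ at $c$. Hence $c=\mathbf 1/n$ and $1+\beta=n$. Let $(x,y)$ be a uniformly random ordered pair of distinct vertices. Its marginals are $\nu$, and it has $\theta=n/(n-1)$. The left side of (10) then equals $\sqrt n/(\sqrt n+1)>1/2$, a contradiction. □

So a minimax matrix is a multiple of a correlation matrix, however unequal the error variances are. We next measure the cost of discarding the off-diagonal entries.

**THEOREM 4.** *If the risk constraint is slack, then*

$$G^D\ \ge\ (1-2n^{-1/4})\,\max\Big\{\sqrt{3/2}\;V,\ \sqrt{5/8}\;G^M\Big\}.$$

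*Proof.* Put $t=n^{-1/4}$. We may assume that $t\le1/2$. Fix a diagonal $\Xi$ and a radius $\kappa$, and let

$$G=G(\Xi,\kappa),\qquad a_i=\kappa\sqrt{\Xi_{ii}},\qquad\bar a=\max_ia_i .$$

The proof mixes two scenarios. In the first, the investor holds the wrong asset, and the penalty reduces the loss. In the second, the investor holds too little of the right asset, and the penalty increases the loss. For a diagonal matrix these two effects nearly cancel.

For the first scenario, $\nabla p(e_j)=a_je_j$ gives

$$\nabla p(e_j)^\top(e_i-e_j)\ge-a_j .\tag{12}$$

For the second, let $b=\mathbf 1/n$ and $x^i=(1-t)b+te_i$. Since $\Xi$ is diagonal, $p(x^i)\ge ta_i$ and $p(b)\le\bar a/\sqrt n=t^2\bar a$. By convexity,

$$\nabla p(x^i)^\top(x^i-b)\ge p(x^i)-p(b)\ge t(a_i-t\bar a).$$

As $e_i-x^i=\frac{1-t}{t}(x^i-b)$, we obtain

$$\nabla p(x^i)^\top(e_i-x^i)\ge(1-t)(a_i-t\bar a).\tag{13}$$

Taking $a_i=\bar a$ and using the constant pair $(x^i,e_i)$ in (5) gives

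$$G\ge(1-t)^2\,\bar a .\tag{14}$$

Now let $I$ and $J$ be random indices with the same marginal distribution. Set

$$D=\mathbb E(e_I-e_J)(e_I-e_J)^\top,\qquad B=\mathbb E(e_I-b)(e_I-b)^\top,\qquad\pi=\frac{1-t}{2-t}.$$

In (5), take $(x,y)=(e_J,e_I)$ with probability $\pi$, and $(x,y)=(x^I,e_I)$ otherwise. Note that $(1-\pi)(1-t)=\pi$. By (12) and (13), the first term of (5) is at least

$$\pi\,(\mathbb E\,a_I-\mathbb E\,a_J-t\bar a)\ge-t\bar a/2 .$$

The second-moment matrix of $y-x$ is $\pi\big(D+(1-t)B\big)$. Using (14), we conclude that

$$\Big(1+\frac{t}{2(1-t)^2}\Big)G\ \ge\ f\big(\pi(D+(1-t)B)\big).\tag{15}$$

We make two choices of $(I,J)$. First, let $I$ and $J$ be independent with distribution $c$. Then $D=2C$ and $B\succeq C$. The matrix in (15) therefore dominates $\pi(3-t)C\succeq\frac32(1-t)C$.

Second, start from a pair $(x,y)$ that attains (6). Given this pair, draw $J$ with probabilities $x$ and $I$ with probabilities $y$. By Jensen's inequality, this does not decrease the second-moment matrix of the difference. Then exchange $I$ and $J$ with probability $1/2$. The marginals now agree, and $f(D)=G^M$. From

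$$(e_I-e_J)(e_I-e_J)^\top\preceq2(e_I-b)(e_I-b)^\top+2(e_J-b)(e_J-b)^\top$$

we get $B\succeq D/4$. The matrix in (15) therefore dominates $\frac14\pi(5-t)D\succeq\frac58(1-t)D$.

Hence the left side of (15) is at least $\sqrt{1-t}\,\max\{\sqrt{3/2}\,V,\sqrt{5/8}\,G^M\}$. Finally, $1-2t\le(1-t)^2$ implies

$$(1-2t)\Big(1+\frac t{2(1-t)^2}\Big)\le1-\tfrac32t\le\sqrt{1-t}.$$

Multiplying (15) by $1-2t$ completes the proof. □

For all sufficiently large $n$, Theorems 2 and 4 separate the two classes in every market with a slack risk constraint. The best dense matrix closes more than 29% of the gap, and every diagonal matrix closes less than 21%.

The following examples show that both constants in Theorem 4 are sharp, and that diagonal matrices may close nothing in the limit. In each of them $\Omega=FF^\top$, where $F$ has $m$ columns. Then, for every $\lambda>0$,

$$f(M)=\operatorname{tr}(F^\top MF)^{1/2}\le\frac m{2\lambda}+\frac\lambda2\operatorname{tr}(F^\top MF).\tag{16}$$

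For singular $\Omega$, we define $V$ and the gaps by (3), (5) and (6). Since $f$ is uniformly continuous in $(\Omega,M)$ on compact sets, these quantities are continuous in $\Omega$, uniformly in $(\Xi,\kappa)$. The conclusions therefore hold, to any desired accuracy, for the positive definite matrix $\Omega+\epsilon I$ with $\epsilon$ small.

**EXAMPLE 3 (the constant $\sqrt{3/2}$).** Let $F=I$, $\Xi=I$ and $\kappa=\lambda/4$. Write $r=|x|\in(0,1]$. By (5) and (16),

$$G(I,\kappa)\le\frac n{2\lambda}+\lambda\max_{x,y\in\mathcal X}\Big\{\tfrac14\Big(\frac{x^\top y}r-r\Big)+\tfrac12|y-x|^2\Big\}.$$

The expression in braces is convex in $y$, so by symmetry we may take $y=e_1$. With $q=x_1/r\in[0,1]$, it becomes $\frac14(q-r)+\frac12(1-2qr+r^2)$. This is affine in $q$ and convex in $r$. Its largest value at a corner of $[0,1]^2$ is $3/4$.

Choosing $\lambda=\sqrt{2n/3}$ gives $G^D\le\sqrt{3n/2}$. By Example 2 and Theorem 4, $G^D/V\to\sqrt{3/2}$.

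**EXAMPLE 4 (the constant $\sqrt{5/8}$).** Let $n=2m$ and $F^\top=(I_m,\,-I_m)$, so that assets $k$ and $m+k$ have opposite errors. Using the pair $(e_{m+k},e_k)$ in (6), with $k$ uniform, gives $G^M\ge2\sqrt m$.

Take $\Xi=I$ and $\kappa=3\lambda/4$. As before, we may assume that $y=e_1$, and we write $r=|x|$ and $q=x_1/r$. With $s=\sqrt{1-q^2}$, we have $x_{m+1}\le sr$. Since $x\ge0$,

$$|F^\top(e_1-x)|^2\le1+r^2-2x_1+2x_{m+1}(1-x_1).$$

Hence $G(I,\kappa)$ is at most $m/(2\lambda)$ plus $\lambda$ times the maximum over $(q,r)\in[0,1]^2$ of

$$\tfrac34(q-r)+\tfrac12(1+r^2)-qr+sr(1-qr).$$

This function is convex in $r$ because $qs\le1/2$. At $r=0$ it equals $\frac12+\frac34q$, and at $r=1$ it equals $(\frac14+s)(1-q)$. Both values are at most $5/4$. Optimizing over $\lambda$ gives $G^D\le\sqrt{5m/2}\le\sqrt{5/8}\,G^M$.

**EXAMPLE 5 (nothing is closed).** Let $n=2k\ge16$. Let $F$ be the single column with $k$ entries $+1$ followed by $k$ entries $-1$. Then $V=1$ and $G^M=2$, so the minimax portfolio closes half of the gap.

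For a diagonal $\Xi$, let $x$ be equally weighted on the first $k$ assets, and let $y=e_n$. Then (5) gives

$$G(\Xi,\kappa)\ge2-p(x)\ge2-\bar a/\sqrt k .$$

By (14), $\bar a\le4\,G(\Xi,\kappa)$. Therefore $G^D\ge2/(1+4/\sqrt k)$, which tends to $G^M$.

We end this section with the center $c$, toward which the minimax penalty shrinks the portfolio. When the errors are uncorrelated and none is dominant, $c$ favors the assets that are *hardest* to estimate.

**PROPOSITION 1.** *Let the risk constraint be slack, let $\Omega=\operatorname{Diag}(\omega_1^2,\dots,\omega_n^2)$ with $\omega_i>0$, and let $W=|\omega|$. Then*

$$\sum_i\Big(\sqrt{c_i}-\frac{\omega_i}W\Big)^2\le\frac{2\max_i\omega_i}{W}.$$

*Proof.* By (11) and monotonicity, $V\le f(\operatorname{Diag}(c))=\sum_i\omega_i\sqrt{c_i}$.

Let $\rho_i=\omega_i^2/W^2$, and draw $I$ with probabilities $\rho$. By Lemma 1(b), $f(\mathbb E\,dd^\top)$ is subadditive in $d$. Applying this to $e_I=(e_I-\rho)+\rho$ gives

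$$W=f(\operatorname{Diag}(\rho))\le V+\sqrt{\rho^\top\Omega\rho}\le V+\max_i\omega_i .$$

The sum in the statement equals $2-\frac2W\sum_i\omega_i\sqrt{c_i}$, and the claim follows. □

Cornuéjols et al. (2024) observe that $\Xi=\operatorname{Diag}(1/\Sigma_{ii})$ gives higher returns than the more intuitive $\operatorname{Diag}(\Sigma_{ii})$. The first matrix shrinks toward the portfolio with weights proportional to $\Sigma_{ii}$. When $\Omega=\Sigma/N$ is diagonal, this is exactly the portfolio $\rho$ above. Their assets are correlated, so we offer this only as a parallel to their finding.

## 5. Unbiased Estimates

The least favorable model in Theorem 1(a) has errors that are correlated with $\mu$. We now exclude this. Let $G_0$ denote the worst-case gap over error models with $\mathbb E[z\mid\mu]=0$. These include a fixed $\mu$ estimated by a sample mean. The ellipsoids (8) need no retuning.

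**THEOREM 5.** *(a) For every $\beta>0$, $G_0(\Xi_\beta,\kappa_\beta)\le(\frac12+\beta)V$.*

*(b) Suppose the risk constraint is slack, and let $\sigma^2=\max_{i,j}(e_i-e_j)^\top\Omega(e_i-e_j)$. Then the Markowitz rule satisfies*

$$V-2(\sigma^2V)^{1/3}\le G_0^M\le V.$$

*(c) If the risk constraint is slack and $\Omega=I$, then every rule has $G_0(\delta)\ge V/2$.*

*Proof.* Let $x$ be the chosen portfolio and $y$ an optimal portfolio selected as a function of $\mu$. Put $u=x-c$ and $w=y-c$. Unbiasedness gives $\mathbb E\,z^\top w=0$.

(a) By Lemmas 1(b) and 2(c),

$$\mathbb E\,z^\top(w-u)=\mathbb E\,z^\top(\tfrac12w-u)\le V\big(\tfrac14+\mathbb E\|\tfrac12w-u\|^2\big).$$

Moreover, since $1-\gamma\le\beta/2$,

$$\gamma\langle u,w-u\rangle+\|\tfrac12w-u\|^2=\tfrac14\|w\|^2-(1-\gamma)\langle u,w-u\rangle\le\tfrac14+\beta .$$

Substituting into (7) and (9) proves (a).

(b) By (7) with $p=0$ and Lemma 2(c), the expected loss is at most $\mathbb E(-z^\top u)\le V$.

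For the lower bound, let $h=(\sigma^2V)^{1/3}$. We may assume that $h<V$. Take $\mu=(V-h)e_1$ and $\hat\mu=\mu+Q(e_J-c)$, where $J$ is drawn with probabilities $c$. Let $\eta=(e_1-c)^\top Q(e_J-c)$. By (2) and convexity,

$$\mathbb E\eta^2\le(e_1-c)^\top\Omega(e_1-c)\le\sigma^2 .$$

If $\eta<h$, then (11) gives $J\ne1$ and $\hat\mu_J-\hat\mu_1=h-\eta>0$. The Markowitz portfolio then holds none of asset 1 and loses $V-h$. By Chebyshev's inequality, its expected loss is at least $(V-h)(1-\sigma^2/h^2)\ge V-2h$.

(c) Here $c=\mathbf 1/n$ and $Q=\sqrt n\,(I-\mathbf 1\mathbf 1^\top/n)$. Let $I'$ and $J$ be independent uniform indices. Take $\mu=Q(e_{I'}-c)$ and $\hat\mu=\mu+Q(e_J-c)$. The optimal return is $V$. Since $\hat\mu$ is symmetric in $I'$ and $J$, every rule satisfies

$$\mathbb E\,\mu^\top\delta(\hat\mu)=\tfrac12\mathbb E\,\hat\mu^\top\delta(\hat\mu)\le\tfrac12\mathbb E\max_k\hat\mu_k=\tfrac12\mathbb E\,\hat\mu_{I'}=V/2 .$$

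Its expected loss is therefore at least $V/2$. □

Thus, for unbiased estimates and a slack risk constraint, the robust portfolio closes at least half of the gap in the limit $\sigma/V\to0$, $\beta\to0$. By (c), the constant one half cannot be improved in general.

## 6. Conclusion

A bound on the second moments of the estimation errors determines the optimal uncertainty ellipsoid up to one scalar. The resulting robust portfolio is minimax among all rules, and it closes between $1-1/\sqrt2$ and $1/2$ of the worst-case gap. Diagonal matrices suffice when the true optimum is known. When it is not known and the risk constraint is slack, they are never optimal, and Theorem 4 gives their sharp asymptotic cost.

These results have three limits:

- They concern worst-case gaps, and the least favorable errors are not normal. For normal errors, only our upper bounds carry over.
- Theorem 4 fixes $\kappa$ in advance. A radius calibrated from $\hat\mu$ is subject to Theorem 1(a), but we have not determined its best guarantee.
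- We give an explicit convex program for (3) only when the risk constraint is slack, and a closed form in Example 1. The complexity of (3) at intermediate risk levels remains open.
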